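\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\rrr}{\mathsf{r}}
\newcommand{\sss}{\mathsf{s}}
\newcommand{\LLL}{\mathsf{L}}
\newcommand{\rma}{\mathrm{a}}
\newcommand{\rmb}{\mathrm{b}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmk}{\mathrm{k}}
\newcommand{\rmm}{\mathrm{m}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\ak}{\mathrm{ak}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Dig}{\mathsf{D}}
\newcommand{\Pack}{\mathsf{Pack}}
\newcommand{\Slot}{\mathsf{Slot}}
\newcommand{\ini}{\mathsf{ini}}
\newcommand{\nom}{\mathsf{nom}}
\newcommand{\sM}{\sigma_{\mathsf{Mult}}}

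\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{rem}{\bf Remark}

\begin{document}
\title{Error Growth in a Ring-LWE based Encrypted Controller: A Proof by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Jang, Lee, Min, Kwak, Kim, and Song on encrypted control over a Ring Learning With Errors (Ring-LWE) based cryptosystem.
The theorem concerns a linear plant stabilized by a linear controller with an integer state matrix.
It states that the encrypted control input stays within a prescribed distance of the unencrypted one for all time, if the scaling is fine enough and the modulus is large enough.
Our proof is one induction along the actual encrypted trajectory, which yields the error bound and the absence of output overflow together.
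It keeps the original constants and needs only one of the two original bounds on the modulus.
The same induction covers the packed variant of the controller, under the added assumption that the scaled output matrix is divisible by half the number of packing slots.
This assumption is void for at most two slots, and a counterexample with four slots shows that it cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Homomorphic encryption lets a networked controller compute its output without seeing its signals or its parameters \cite{Kogiso,Darup}.
For a dynamic controller, two things can go wrong over a long run.
The errors injected by the cryptosystem are fed back through the state, and the messages, which are stored modulo an integer $q$, may overflow.
The two problems depend on each other: stability suppresses the errors only while no overflow reaches the plant, and overflow is excluded only while the errors are small.

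Kim, Shim, and Han \cite{Kim} resolved both problems for LWE based schemes, by comparing the modular controller with an auxiliary closed loop.
Jang \emph{et al.}\ \cite{Jang} obtained the corresponding result for the Ring-LWE based scheme of \cite{LPR} with the external product of \cite{CGGI}.
The proof of their main theorem \cite[Theorem~1]{Jang} has four stages.
It constructs an auxiliary closed loop without modular reduction, bounds the state and output of that loop by a convolution sum, identifies the loop with the decrypted one, and estimates the performance error by a second convolution sum.
A controller with re-encryption is analyzed in \cite{Lee} by a similar equivalence and pair of estimates.
The later design \cite{Song} refers to \cite{Jang} for its error analysis and its choice of parameters.

In this paper, we replace the four stages by a single induction.
Its hypothesis is that the encrypted state is congruent to \emph{some} vector whose deviation from the nominal trajectory lies in a fixed set.
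This hypothesis implies that the present output is decrypted without overflow, and one triangle inequality carries it to the next time step.
No auxiliary system is constructed, no series is summed, and the decrypted state is never bounded.
The result is \cite[Theorem~1]{Jang} at full strength, with a slightly better error bound under a weaker condition on $q$.

The ingredients are known, and our contribution lies in combining them into one step.
The fixed set is a ball of the classical norm in which a stable matrix is a contraction.
It is thus a robust positively invariant set \cite{Blanchini}, a tool that has been applied to quantization errors in encrypted control \cite{Darup}.
The observation that the modulus need only cover the controller output is due to \cite{Kim}.
The cryptosystem, the controllers, and the perturbation bounds are those of \cite{Jang}, although we use none of its results and prove every bound that we need.

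Furthermore, we treat the packed controller of \cite[Theorem~2]{Jang}.
Its unpacking algorithm is a tree of automorphisms, of the kind used in \cite{Angel}, which multiplies by the inverse of two modulo $q$ at every level.
Division by powers of two is a known difficulty for such algorithms; see \cite{CDKS}, where the inverse is applied once in advance, and \cite{LeeYoon}, where modulus switching is used.
We show that \cite[Theorem~2]{Jang} is false as stated when there are four packing slots.
It holds, with the algorithm and the constants unchanged, if the scaled output matrix is divisible by half the number of slots.
The proof is the same induction, in which the congruent vector may now have powers of two in its denominators.

Section~\ref{sec:prelim} fixes the cryptosystem and the problem.
Section~\ref{sec:main} contains the main result, and Section~\ref{sec:pack} extends it to packing.
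Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:concl} concludes.
The proof of the main result consists of Proposition~\ref{prop:homo}, Appendices~\ref{app:step} and~\ref{app:main}, and Corollary~\ref{cor:main}.

\textit{Notation:} We write $\N$ for the positive integers, $\Z_q:=\Z\cap[-q/2,q/2)$, and $\lceil\cdot\rfloor$ for rounding.
The symbol $\equiv$ denotes congruence modulo $q$, entry by entry and coefficient by coefficient.
The norm $\|\cdot\|$ is the infinity norm of a vector, the induced norm of a matrix, or the largest absolute coefficient of a polynomial.
Vertical stacking is written $[a;b]$.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Ring-LWE based cryptosystem}

Let $N$ and $\nu\ge2$ be powers of two, let $q\ge3$ be odd,\footnote{In \cite{Jang}, $q$ is a prime subject to a condition printed as $1=2N \bmod q$, which we read as the usual $q\equiv1\pmod{2N}$. Our proofs use neither primality nor this condition.} and let $\nu^{d-1}<q\le\nu^d$.
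Put $R:=\Z[X]/\langle X^N+1\rangle$ and $R_q:=R/qR$, with the coefficients of $R_q$ represented in $\Z_q$.
The secret key $\sk$ and all errors are drawn from a distribution $\psi$ on the elements of $R$ of norm at most $\sigma$.
The following operations take their values modulo $q$.

\begin{itemize}
\item (Encryption) For $\rmm\in R$, $\Enc(\rmm):=[\sk\cdot\rma+\rmm+\rme;\,\rma]$, where the mask $\rma\in R_q$ is uniform and $\rme$ is an error.
\item (Decryption and addition) $\Dec([\rmb;\rma]):=\rmb-\sk\cdot\rma$, and $\oplus$ is addition in $R_q^2$.
\item (Ring-GSW encryption) For $\rmk\in R$, $\Enc'(\rmk):=\rmk\mathcal G+\mathcal L$, where $\mathcal G:=[1\ \nu\ \cdots\ \nu^{d-1}]\otimes I_2$ and the $2d$ columns of $\mathcal L$ are encryptions of zero.
\item (External product) $\Enc'(\rmk)\boxdot\cc:=\Enc'(\rmk)\Dig(\cc)$, where $\Dig(\cc)\in R^{2d}$ lists base-$\nu$ digits of $\cc\in R_q^2$. That is, $\mathcal G\Dig(\cc)=\cc$ in $R^2$, and each entry of $\Dig(\cc)$ has norm at most $\nu/2$.
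\end{itemize}

By definition, $\Dec$ is $R$-linear modulo $q$ and $\Dec(\Enc(\rmm))\equiv\rmm+\rme$.
The remaining property is also standard \cite{CGGI,Jang}.

\begin{prop}\label{prop:homo}\upshape
For all $\rmk\in R$ and $\cc\in R_q^2$,
\[
\Dec(\Enc'(\rmk)\boxdot\cc)\equiv\rmk\cdot\Dec(\cc)+\Delta
\]
for some $\Delta\in R$ with $\|\Delta\|\le\sM:=dN\sigma\nu$.\hfill$\square$
\end{prop}

\textit{Proof:}
Since $\mathcal G\Dig(\cc)=\cc$, the congruence holds with $\Delta=\sum_{j=1}^{2d}\rme_j\Dig_j(\cc)$, where $\rme_j$ is the error in the $j$-th column of $\mathcal L$.
Each coefficient of $\Delta$ is a sum of $2dN$ terms of size at most $\sigma\nu/2$.\hfill$\blacksquare$

Integer vectors and matrices are encrypted entry by entry, as constant polynomials.
They are multiplied by the usual row-by-column rule, with $\boxdot$ and $\oplus$.
For a vector $\cc$ of $l$ ciphertexts, let $\pi(\cc)\in\Z_q^l$ collect the constant terms of their decryptions.
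We say that $\cc$ \emph{carries} $a\in\Z^l$ if $\pi(\cc)\equiv a$, however large $a$ may be.
Taking constant terms in the properties above gives three rules.

\begin{itemize}
\item[C1)] $\Enc(a)$ carries $a+\Delta$ for some $\|\Delta\|\le\sigma$.
\item[C2)] If $\cc$ and $\cc'$ carry $a$ and $a'$, then $\cc\oplus\cc'$ carries $a+a'$.
\item[C3)] If $\cc$ carries $a$ and $K\in\Z^{h\times l}$, then $\Enc'(K)\boxdot\cc$ carries $Ka+\Delta$ for some $\|\Delta\|\le l\sM$.
\end{itemize}

\subsection{Problem formulation}

The plant is
\begin{equation}\label{eq:plant}
x_p(t+1)=Ax_p(t)+Bu(t),\qquad y(t)=Cx_p(t),
\end{equation}
with $x_p(0)=x_p^\ini\in\R^{n_p}$, $u(t)\in\R^m$, and $y(t)\in\R^p$.
The nominal controller is
\begin{equation}\label{eq:nominal}
x(t+1)=Fx(t)+Gy(t),\qquad u(t)=Hx(t),
\end{equation}
with $x(0)=x^\ini$, where $F\in\Z^{n\times n}$ and the entries of $G$, $H$, and $x^\ini$ are rational.
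Put
\[
\bar A:=\begin{bmatrix}A&BH\\GC&F\end{bmatrix},\qquad
\chi^\ini:=\begin{bmatrix}x_p^\ini\\x^\ini\end{bmatrix}.
\]
The controller is assumed to stabilize the plant, and we fix any $M>0$ and $0\le\lambda<1$ such that
\begin{equation}\label{eq:stable}
\|\bar A^k\|\le M\lambda^k\qquad\text{for all }k\ge0,
\end{equation}
where $\lambda^0=1$.
The nominal input is $u^\nom(t):=[0\ \ H]\bar A^t\chi^\ini$, so that
\begin{equation}\label{eq:U}
U:=\sup_{t\ge0}\|u^\nom(t)\|\le\|H\|M\|\chi^\ini\|.
\end{equation}
Given $\epsilon>0$, the problem is to show that the input $u(t)$ produced by the encrypted controller, in closed loop with \eqref{eq:plant}, satisfies
\begin{equation}\label{eq:goal}
\|u(t)-u^\nom(t)\|\le\epsilon\qquad\text{for all }t\ge0,
\end{equation}
for every outcome of the random choices in the cryptosystem.

\section{Encrypted Controller}\label{sec:main}

In this section, we recall the controller of \cite{Jang}, describe one of its steps, and state the main result.

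\subsection{Encrypted controller design}

Let $\rrr>0$, $1/\sss\in\N$, and $1/\LLL\in\N$ be such that
\begin{equation}\label{eq:integer}
G/\sss,\quad H/\sss,\quad x^\ini/(\rrr\sss)\quad\text{have integer entries},
\end{equation}
and abbreviate $\kappa:=\rrr\sss\LLL$.
The matrices $\mathbf F:=\Enc'(F)$, $\mathbf G:=\Enc'(G/\sss)$, and $\mathbf H:=\Enc'(H/\sss)$ are prepared once.
With $\bar y(t):=\lceil y(t)/\rrr\rfloor$, the controller runs as
\begin{equation}\label{eq:enc}
\begin{aligned}
\xx(0)&=\Enc(x^\ini/\kappa),\quad \yy(t)=\Enc(\bar y(t)/\LLL),\\
\xx(t+1)&=(\mathbf F\boxdot\xx(t))\oplus(\mathbf G\boxdot\yy(t)),\\
\uu(t)&=\mathbf H\boxdot\xx(t),\quad u(t)=\kappa\sss\cdot\pi(\uu(t)).
\end{aligned}
\end{equation}

\subsection{Performance analysis}

We use the constants of \cite{Jang}:
\begin{align*}
\alpha&:=\kappa(n+p)\sM+\rrr\|G\|/2+\rrr\LLL\|G\|\sigma,\\
\beta&:=\kappa\sss n\sM,\qquad\gamma:=\kappa\sigma.
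\end{align*}
Call $z\in\R^n$ a \emph{lift} of $\xx(t)$ if $\xx(t)$ carries $z/\kappa$.
The following lemma is the rules C1--C3 written in physical units.
It involves neither stability nor any lower bound on $q$.

\begin{lem}\label{lem:step}\upshape
The state $\xx(0)$ has a lift within distance $\gamma$ of $x^\ini$.
For any lift $z$ of $\xx(t)$, there exist $e^x$ and $e^u$ with $\|e^x\|\le\alpha$ and $\|e^u\|\le\beta$ such that
\begin{enumerate}
\item $Fz+Gy(t)+e^x$ is a lift of $\xx(t+1)$;
\item $u(t)=Hz+e^u$, provided that $\|Hz+e^u\|<\kappa\sss q/2$.\hfill$\square$
\end{enumerate}
\end{lem}

\textit{Proof:} See Appendix~\ref{app:step}.\hfill$\blacksquare$

To state the main result, define
\begin{equation}\label{eq:rho}
\rho:=M\max\left\{\gamma,\ \frac{\alpha}{1-\lambda},\ \frac{\|B\|\beta}{1-\lambda}\right\},
\quad\bar\epsilon:=\|H\|\rho+\beta.
\end{equation}

\begin{thm}\label{thm:main}\upshape
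Assume \eqref{eq:stable} and \eqref{eq:integer}. If
\begin{equation}\label{eq:q}
U+\bar\epsilon<\kappa\sss q/2,
\end{equation}
then the controller \eqref{eq:enc} achieves $\|u(t)-u^\nom(t)\|\le\bar\epsilon$ for all $t\ge0$.\hfill$\square$
\end{thm}

\textit{Proof:} See Appendix~\ref{app:main}.\hfill$\blacksquare$

The main theorem of \cite{Jang} is stated in terms of
\[
\bar\eta:=M\left(\|\chi^\ini\|+\gamma+\frac{\|B\|\beta+\alpha}{1-\lambda}\right),
\]
and it follows at once.

\begin{cor}[{\cite[Theorem~1]{Jang}}]\label{cor:main}\upshape
Assume \eqref{eq:stable} and \eqref{eq:integer}, and let $\epsilon>0$. If
\begin{gather}
\beta\le\frac\epsilon2,\qquad\bar\eta\le M\|\chi^\ini\|+\frac{\epsilon}{2\|H\|},\label{eq:origeps}\\
q>2\max\left\{\frac{\bar\eta}{\kappa},\ \frac{\|H\|\bar\eta+\beta}{\kappa\sss}\right\},\label{eq:origq}
\end{gather}
then the controller \eqref{eq:enc} achieves \eqref{eq:goal}.\hfill$\square$
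\end{cor}

\textit{Proof:}
A maximum of nonnegative numbers is at most their sum, so $\rho\le\bar\eta-M\|\chi^\ini\|$.
Hence \eqref{eq:origeps} gives $\bar\epsilon\le\epsilon$, while \eqref{eq:U} and \eqref{eq:origq} give $U+\bar\epsilon\le\|H\|\bar\eta+\beta<\kappa\sss q/2$.
Theorem~\ref{thm:main} applies.\hfill$\blacksquare$

The first bound in \eqref{eq:origq}, which keeps the state from overflowing in \cite{Jang}, was not used.

\begin{rem}\label{rem:param}\upshape
Although $\sM$ grows with $q$, the conditions can be met for every $\epsilon>0$.
Choose $\sss$ so that $G/\sss$, $H/\sss$, and $x^\ini/\sss$ have integer entries.
Then choose $1/\rrr\in\N$ with $\rrr M\|H\|\|G\|<(1-\lambda)\epsilon$, and set $1/\LLL:=\lfloor\sqrt q\rfloor$.
For fixed $N$, $\sigma$, and $\nu$, we have $\sM=O(\log q)$.
As $q\to\infty$, therefore, $\beta,\gamma\to0$, $\alpha\to\rrr\|G\|/2$, and $\kappa q\to\infty$, so that \eqref{eq:origeps} and \eqref{eq:origq} eventually hold.
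This concerns correctness only, and not the security level.\hfill$\square$
\end{rem}

\section{Encrypted Controller with Packing}\label{sec:pack}

The proof of Theorem~\ref{thm:main} uses the controller only through Lemma~\ref{lem:step}.
In this section, we establish that lemma for the packed controller of \cite{Jang}, under a divisibility assumption.

\subsection{Packing and unpacking algorithms}

Let $\tau$ be the least power of two with $\tau\ge\max\{n,m,p\}$, and assume that $\tau\le N$.
Put $Y:=X^{N/\tau}$, so that $Y^\tau=-1$.
An integer vector $a=[a_0;\dots;a_{l-1}]$ with $l\le\tau$ is packed as $\Pack(a):=\sum_ia_iY^i$.
For $\cc\in R_q^2$, let $\pi_l(\cc)\in\Z_q^l$ list the coefficients of $1,Y,\dots,Y^{l-1}$ in $\Dec(\cc)$.

For odd $\theta$, let $\Psi_\theta$ be the automorphism $X\mapsto X^\theta$ of $R$.
With the key $\ak_\theta:=\Enc'(\Psi_\theta(\sk))$, define
\[
\Phi_\theta([\rmb;\rma]):=[\Psi_\theta(\rmb);0]-\ak_\theta\boxdot[\Psi_\theta(\rma);0].
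\]
Since $\Dec([\Psi_\theta(\rma);0])\equiv\Psi_\theta(\rma)$, Proposition~\ref{prop:homo} gives
\begin{equation}\label{eq:auto}
\Dec(\Phi_\theta(\cc))\equiv\Psi_\theta(\Dec(\cc))+\Delta,\quad\|\Delta\|\le\sM.
\end{equation}

A ciphertext $\cc$ is unpacked as follows.
Start with $\cc_0:=\cc$.
At the stages $w=1,2,4,\dots,\tau/2$ (there are none if $\tau=1$), perform, for each $0\le i<w$,
\begin{equation}\label{eq:unpack}
\begin{aligned}
\bb&\gets\tfrac{q+1}{2}\,\cc_i,&\bb'&\gets\Phi_{\tau/w+1}(\bb),\\
\cc_i&\gets\bb+\bb',&\cc_{i+w}&\gets Y^{-w}(\bb-\bb').
\end{aligned}
\end{equation}
This is \cite[Algorithm~2]{Jang} with $\zeta=\tau/w$.
We have reversed the bits of the indices from the start, which makes the final permutation in that algorithm unnecessary.
For $K\in\Z^{h\times l}$ with $h,l\le\tau$ and columns $K_0,\dots,K_{l-1}$, the packed product is
\[
K*\cc:=\textstyle\sum_{i=0}^{l-1}\Enc'(\Pack(K_i))\boxdot\cc_i,
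\]
where the $\cc_i$ are the results of unpacking and the columns are encrypted once in advance.

To analyze it, we pass to the ring $\D:=\Z[1/2]$, and write $a\equiv b$ if $a-b\in q\D$.
Since $q$ is odd, this is the usual congruence on integers, and $(q+1)/2\equiv1/2$.
Put
\[
g:=\max\{1,\tau/2\}.
\]
In this section, we say that $\cc\in R_q^2$ \emph{carries} $a$ if $a\in g^{-1}\Z^l$ and $\pi_l(\cc)\equiv a$.
The rules C1 and C2 remain valid, with $\Enc(\Pack(a))$ in place of $\Enc(a)$ for integer $a$.
The following lemma replaces C3.

\begin{lem}\label{lem:pack}\upshape
If $\cc$ carries $a\in g^{-1}\Z^l$, then $K*\cc$ carries $Ka+\Delta$ for some $\Delta$ with
\[
\|\Delta\|\le l\,(1+\|K^\top\|\log_2\tau)\,\sM.
\]
If $g$ divides every entry of $K$, then $\Delta$ can be chosen so that, in addition, $Ka+\Delta$ is an integer vector.\hfill$\square$
\end{lem}

\textit{Proof:} See Appendix~\ref{app:pack}.\hfill$\blacksquare$

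\subsection{Encrypted controller design}

With the parameters of \eqref{eq:integer}, the packed controller of \cite{Jang} is
\begin{equation}\label{eq:encpack}
\begin{aligned}
\xx(0)&=\Enc(\Pack(x^\ini/\kappa)),\\
\yy(t)&=\Enc(\Pack(\bar y(t)/\LLL)),\\
\xx(t+1)&=(F*\xx(t))\oplus((G/\sss)*\yy(t)),\\
\uu(t)&=(H/\sss)*\xx(t),\quad u(t)=\kappa\sss\cdot\pi_m(\uu(t)).
\end{aligned}
\end{equation}

\subsection{Performance analysis}

The constants of \cite{Jang} for this controller are
\begin{align*}
\alpha'&:=\alpha+\kappa\left(n\|F^\top\|+p\|G^\top\|/\sss\right)\sM\log_2\tau,\\
\beta'&:=\beta+\kappa n\|H^\top\|\,\sM\log_2\tau.
\end{align*}

\begin{thm}\label{thm:pack}\upshape
Assume that $g$ divides every entry of $H/\sss$.
Then Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold for the controller \eqref{eq:encpack}, with $\alpha'$ and $\beta'$ in place of $\alpha$ and $\beta$ throughout, including in $\rho$, $\bar\epsilon$, and $\bar\eta$.\hfill$\square$
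\end{thm}

\textit{Proof:}
Repeat Appendix~\ref{app:step} with Lemma~\ref{lem:pack} in place of C3.
The bounds on $\Delta_1$ and $\Delta_2$ there change by exactly the amounts that turn $\alpha$ and $\beta$ into $\alpha'$ and $\beta'$.
The vector carried by $\uu(t)$ is still an integer vector, by the assumption and the last assertion of Lemma~\ref{lem:pack}.
So Lemma~\ref{lem:step} holds with $\alpha'$ and $\beta'$, and the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main} apply unchanged.\hfill$\blacksquare$

The resulting form of Corollary~\ref{cor:main} is \cite[Theorem~2]{Jang} with the divisibility assumption added.
The assumption is void for $\tau\le2$.
In general, it is met by replacing $\sss$ with $\sss/g$ before the other parameters are chosen as in Remark~\ref{rem:param}.

\begin{rem}\upshape
Here it matters that the induction never bounds the decrypted state.
A small half-integer is congruent to an element of $\Z_q$ of size close to $q/2$.
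Such a value does no harm in the state, where it has a small lift, but it must not reach the actuator.\hfill$\square$
\end{rem}

\section{A Counterexample}\label{sec:counter}

In this section, we show that the divisibility assumption cannot be dropped from Theorem~\ref{thm:pack}.
Take $n_p=n=p=1$ and $m=3$, so that $\tau=4$.
Let $A$, $B$, $C$, $F$, $G$, and $\chi^\ini$ be zero, and let
\[
H=[1;0;0],\quad\rrr=\sss=\LLL=1,\quad M=1,\quad\lambda=1/2.
\]
Fix $N\ge4$, $\nu\ge4$, and a distribution $\psi$ that gives positive probability to the polynomial $Y$.
Let $q>26\sM$, which holds for all large $q$, and put $\epsilon:=10\sM$.

\begin{prop}\label{prop:counter}\upshape
These data satisfy \eqref{eq:origeps} and \eqref{eq:origq} with $\alpha'$ and $\beta'$, which are the hypotheses of \cite[Theorem~2]{Jang}.
However, with positive probability, the controller \eqref{eq:encpack} violates \eqref{eq:goal} at $t=0$.\hfill$\square$
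\end{prop}

\textit{Proof:} See Appendix~\ref{app:counter}.\hfill$\blacksquare$

The failure occurs whenever a sum of two error coefficients is odd.
The corresponding gap in \cite{Jang} is in the proof of its Lemma~2, where multiplication by $(q+1)/2$ modulo $q$ is estimated as if it halved every coefficient.
It does so only for even coefficients.
The example concerns the algorithm as printed, and says nothing about the code used for the simulations in \cite{Jang}.

\section{Conclusions}\label{sec:concl}

We have proved the main theorem of \cite{Jang} by one induction on a lift of the encrypted state, and have removed its state overflow condition.
The same induction gives the theorem for the packed controller when the scaled output matrix is divisible by half the number of slots.
Without that assumption, the packed statement fails for four slots.

\appendix

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

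The assertion on $\xx(0)$ is C1 multiplied by $\kappa$.
Let $z$ be a lift of $\xx(t)$.
By C1--C3, the ciphertexts $\xx(t+1)$ and $\uu(t)$ carry
\[
\frac{Fz}{\kappa}+\frac G\sss\left(\frac{\bar y(t)}{\LLL}+\Delta_0\right)+\Delta_1
\quad\text{and}\quad
\frac{Hz}{\kappa\sss}+\Delta_2,
\]
respectively, where $\|\Delta_0\|\le\sigma$, $\|\Delta_1\|\le(n+p)\sM$, and $\|\Delta_2\|\le n\sM$.
Put
\[
e^x:=G(\rrr\bar y(t)-y(t))+\rrr\LLL G\Delta_0+\kappa\Delta_1,\quad e^u:=\kappa\sss\Delta_2.
\]
Since $\|\rrr\bar y(t)-y(t)\|\le\rrr/2$, we have $\|e^x\|\le\alpha$ and $\|e^u\|\le\beta$.
The first carried vector is $(Fz+Gy(t)+e^x)/\kappa$, which proves 1).
The second is the integer vector $(Hz+e^u)/(\kappa\sss)$.
If its norm is less than $q/2$, it equals its representative in $\Z_q^m$, which proves 2).

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We show by induction on $t$ that $\xx(t)$ has a lift $z$ for which the deviation $\xi:=[x_p(t);z]-\bar A^t\chi^\ini$ satisfies
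\begin{equation}\label{eq:inv}
\|\bar A^k\xi\|\le\rho\lambda^k\qquad\text{for all }k\ge0.
\end{equation}
For $t=0$, Lemma~\ref{lem:step} gives a lift with $\|\xi\|\le\gamma$, and \eqref{eq:inv} follows from \eqref{eq:stable} and $M\gamma\le\rho$.

Assume \eqref{eq:inv} at time $t$, and take $e^x$ and $e^u$ from Lemma~\ref{lem:step}.
The case $k=0$ gives
\[
\|Hz+e^u-u^\nom(t)\|=\|[0\ \ H]\xi+e^u\|\le\|H\|\rho+\beta=\bar\epsilon.
\]
By \eqref{eq:q}, it follows that $\|Hz+e^u\|<\kappa\sss q/2$.
Hence $u(t)=Hz+e^u$, and the asserted bound holds at time $t$.

Now take the lift $Fz+Gy(t)+e^x$ of $\xx(t+1)$.
By \eqref{eq:plant}, its deviation is $\bar A\xi+\omega$ with $\omega:=[Be^u;e^x]$, and $M\|\omega\|\le(1-\lambda)\rho$ by \eqref{eq:rho}.
Therefore, for all $k\ge0$,
\[
\|\bar A^k(\bar A\xi+\omega)\|\le\rho\lambda^{k+1}+(1-\lambda)\rho\lambda^k=\rho\lambda^k.
\]
This is \eqref{eq:inv} at time $t+1$, and the proof is complete.

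\subsection{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

Let $\Slot(\cc)$ be the part of $\Dec(\cc)$ spanned by $1,Y,\dots,Y^{\tau-1}$.
Multiplication by $Y$ and the maps $\Psi_\theta$ are signed permutations of the monomials that preserve this span.
So they preserve the norm and commute with taking this part.
Consequently, \eqref{eq:auto} holds with $\Slot$ in place of $\Dec$, and so do linearity and Proposition~\ref{prop:homo} for multipliers in $\Z[Y]$.
We compute in $\D[Y]/\langle Y^\tau+1\rangle$.

Extend $a$ by the remaining coefficients of $\Slot(\cc)$, so that $\Slot(\cc)\equiv\sum_{i<\tau}a_iY^i$.
We claim that after $j$ stages of \eqref{eq:unpack}, with $w=2^j$ and $0\le i<w$,
\begin{equation}\label{eq:tree}
\Slot(\cc_i)\equiv\sum_{k=0}^{\tau/w-1}a_{i+kw}Y^{kw}+E_i,\quad\|E_i\|\le j\sM.
\end{equation}
For $j=0$, take $E_0=0$.
The next stage uses $\Psi:=\Psi_{\tau/w+1}$, for which $\Psi(Y^{kw})=(-1)^kY^{kw}$.
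Since $(q+1)/2\equiv1/2$, it sends the terms with even $k$ to $\cc_i$, and those with odd $k$, divided by $Y^w$, to $\cc_{i+w}$.
The two new errors are
\begin{equation}\label{eq:newerr}
\frac{E_i+\Psi(E_i)}2+\Lambda,\qquad Y^{-w}\left(\frac{E_i-\Psi(E_i)}2-\Lambda\right),
\end{equation}
where $\Lambda\in\Z[Y]$ comes from \eqref{eq:auto}.
Each has norm at most $\|E_i\|+\sM$, which proves the claim.
Moreover, the first stage produces integer errors, and each later stage at most doubles their denominators.

At the end, therefore, $\Slot(\cc_i)\equiv a_i+E_i$, where $\|E_i\|\le\sM\log_2\tau$ and $gE_i\in\Z[Y]$.
By Proposition~\ref{prop:homo},
\[
\Slot(K*\cc)\equiv\sum_{i=0}^{l-1}\big(\Pack(K_i)(a_i+E_i)+\Delta_i\big),
\]
where $\Delta_i\in\Z[Y]$ and $\|\Delta_i\|\le\sM$.
The first $h$ coefficients of $\sum_i\Pack(K_i)a_i$ form $Ka$.
The absolute values of the entries of $K_i$ sum to at most $\|K^\top\|$, so $\|\Pack(K_i)E_i\|\le\|K^\top\|\|E_i\|$.
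This gives the bound.
Finally, the coefficients on the right-hand side lie in $g^{-1}\Z$, and they lie in $\Z$ if $g$ divides every entry of $K$.

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

For the given data, $\alpha'=2\sM$, $\beta'=3\sM$, and $\bar\eta=\sigma+4\sM\le5\sM$.
So \eqref{eq:origeps} holds, and \eqref{eq:origq} follows from $q>16\sM$.
Also, $u^\nom(0)=0$.

Apply \eqref{eq:tree} and \eqref{eq:newerr} to the unpacking of $\xx(0)$.
If $\Lambda=\sum_{i=0}^3\Lambda_iY^i$ and $\Lambda'$ are the errors that enter $\cc_0$ at the two stages, then
\[
\Slot(\cc_0)\equiv a_0+\tfrac12(\Lambda+\Psi_3(\Lambda))+\Lambda'.
\]
Here $\Psi_3(\Lambda)=\Lambda_0+\Lambda_3Y-\Lambda_2Y^2+\Lambda_1Y^3$.
Since $\uu(0)=\Enc'(1)\boxdot\cc_0$, the second entry $u_2(0)$ of the input is congruent to
\[
v:=\tfrac12(\Lambda_1+\Lambda_3)+e
\]
for some integer $e$ with $|e|\le2\sM$.
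Thus $|v|\le3\sM$.
If $\Lambda_1+\Lambda_3$ is odd, then $2u_2(0)-2v$ is an odd multiple of $q$, and so
\[
|u_2(0)|\ge q/2-3\sM>10\sM=\epsilon.
\]

It remains to see that this event has positive probability.
Suppose that the mask of $\xx(0)$ is $2$, and that the error in the first column of $\ak_5$ is $Y$.
At the first stage, the mask of $\bb$ is then $1$, and $\Dig([1;0])$ is the first unit vector because $\nu\ge4$.
The formula for $\Delta$ in the proof of Proposition~\ref{prop:homo} gives $\Lambda=-Y$, so that $\Lambda_1+\Lambda_3=-1$.

\end{document}
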